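# Shading the Largest Effort: A Short Proof of the Equilibrium Theorem for Leaderboard Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderboards reward rank, and developers can buy rank with benchmark-specific post-training. In a model of this competition, Chen, Zhang and Hardt (2026) show that zero effort is the only possible pure Nash equilibrium, and that none exists if some developer can profitably overtake its neighbor. Their proof establishes an ordering property by a two-player exchange argument and then inducts up the leaderboard. We replace both steps by one observation: the developer who exerts the most effort wins no tie, so it can work slightly less at no loss of rank. The argument needs neither single crossing, diminishing returns, nor convex costs. We also give a short derivation of the accompanying guarantee for tune-before-test. The original theorem tacitly assumes that positive effort has positive cost. We show that it fails otherwise, and we prove the correct statement for the remaining costs.

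## 1 Introduction

A benchmark score reflects both the capability of a model and how much the model was prepared for the benchmark. Unequal preparation distorts comparisons (Dominguez-Olmedo et al., 2024). One remedy is *tune-before-test* (TbT), in which the evaluator gives every model the same task-specific training before scoring it (Zhang et al., 2025).

Chen, Zhang and Hardt (2026), henceforth CZH, ask how developers respond to such a protocol. Their main theorem [CZH, Theorem 4.6] says that a pure equilibrium can only be the all-zero effort profile. It also says that no pure equilibrium exists when overtaking a neighbor costs less than it earns. This gives their negative result for ordinary leaderboards and the uniqueness in their positive result for TbT. This paper gives a simpler proof.

### 1.1 Our Results

**A short proof.** The original proof rests on an ordering result [CZH, Proposition 4.3]. It takes a misordered pair of developers and defines the efforts with which they would swap scores. It compares these efforts by single crossing and their costs by convexity. It then combines two Nash inequalities with a reward comparison and a limit. An induction from the last rank upward finally shows that all efforts vanish.

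Our proof (Theorem 4.4) replaces all of this by one deviation of one developer. The ordering of equilibrium scores becomes a consequence of the theorem.

**The guarantee for TbT.** We also prove that zero effort *is* an equilibrium exactly when the TbT level reaches a threshold (Proposition 4.6 and Corollary 5.2). Single crossing enters only here, through one lemma. No result of CZH is used in any of our proofs.

**Boundary cases.** The assumptions printed in CZH allow the cost to vanish on an initial interval. Their proof tacitly excludes this when it concludes that an effort is zero because dropping it is weakly beneficial. For such costs, both assertions of their theorem can fail (Example 4.8), and Proposition 4.7 gives the exact replacement. For all other costs we prove the theorem as stated. We also extend it to uniformly random tie-breaking, which CZH set aside (Proposition 4.9).

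### 1.2 Related Work

The model, the theorem and the TbT threshold are due to CZH, and we know of no other proof of their theorem. We keep their last step, the overtaking deviation from zero effort. Our Lemma 4.5 is a reformulation of their Lemma 5.2, proved here from the assumptions.

The developers play an all-pay contest with complete information. That a strict winner can shade its bid, and that a tied bidder can raise it, are standard arguments in this literature. See Hillman and Riley (1989), Baye et al. (1996), and, for asymmetric contests and head starts, Siegel (2009, 2014). Shading alone does not prove the theorem, because a developer who wins a tie may lose rank by shading. Our contribution is to apply it to the largest *effort*, where this cannot happen. Reducing global incentive constraints to adjacent ones, as in Proposition 4.6, is a familiar use of single crossing in mechanism design (see Carroll, 2012).

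Other models of ranking competition have different payoffs. Liu et al. (2022) consider a continuum of agents. Haupt et al. (2026) include a noisy contest between two symmetric labs. Raman et al. (2026) use smooth pairwise win rates, and note that pure equilibria can disappear as the win rate approaches a step function.

## 2 Preliminaries

**Capabilities and scores.** There are $n$ developers with capabilities $\theta_1>\dots>\theta_n$ in a set $\Theta\subseteq\mathbb R_{\ge0}$. A model of capability $\theta$ that receives total benchmark-specific training $x\ge0$ scores $v(\theta,x)\in[0,1]$. We write $v_i(x)=v(\theta_i,x)$.

**Rewards and costs.** Rank $k$ pays $R_k$, where $R_1\ge\dots\ge R_n\ge0$. A developer's own effort $e\ge0$ costs $c(e)\ge0$. We use the conventions $\inf\emptyset=\infty$ and $c(\infty)=\infty$.

**Tune-before-test.** The evaluator adds training $\Delta\ge0$ to every model. An ordinary leaderboard has $\Delta=0$.

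## 3 The Ranking Game

**Definition 3.1 (Follower game).** Given $\Delta$, the developers simultaneously choose efforts $e_i\ge0$. They are ranked by their scores $v_i(\Delta+e_i)$, with ties going to the more capable developer. If developer $i$ obtains rank $k$, its utility is $R_k-c(e_i)$. A *pure Nash equilibrium* (PNE) is a profile $\mathbf e=(e_1,\dots,e_n)$ at which no developer gains by changing only its own effort.

This is the tie rule under which CZH state and prove their theorem. The designer moves first and seeks the smallest $\Delta$ whose follower game has a PNE that ranks the models by capability.

## 4 Equilibria of the Follower Game

### 4.1 Assumptions

We use the assumptions of CZH, without requiring differentiability.

**Assumption 4.1 (Cost).** The function $c$ is convex and nondecreasing, $c(0)=0$, and $c(e)\to\infty$ as $e\to\infty$.

Convexity gives $c(te)\le t\,c(e)$ for $t\in[0,1]$. Three facts follow:

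- $c$ is continuous at $0$, and hence everywhere.
- $c(e')<c(e)$ whenever $e'<e$ and $c(e)>0$.
- $c$ is superadditive: $c(x)+c(y)\le c(x+y)$.

We say that *effort is costly* if $c(e)>0$ for all $e>0$.

**Assumption 4.2 (Score).** The function $v$ is continuous and satisfies the following conditions.

- **C1.** It is strictly increasing in $\theta$.
- **C2.** It is nondecreasing and concave in $x$.
- **C3** (single crossing). Let $E(s;\theta)=\inf\{x\ge0:v(\theta,x)\ge s\}$. For $\theta'>\theta$, the gap $E(s;\theta)-E(s;\theta')$ is nondecreasing over the scores $s$ that both models can reach.

### 4.2 Structure and Nonexistence of Equilibria

At the all-zero profile $\mathbf 0$, developer $r$ has rank $r$ by C1. The following quantity measures how hard it is to move up one place.

**Definition 4.3 (Overtaking effort).** For $r\in\{2,\dots,n\}$, let
$$e_r^{\rm req}(\Delta)=\inf\{e\ge0:\ v_r(\Delta+e)>v_{r-1}(\Delta)\}.$$

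**Theorem 4.4 (Main theorem).** *Fix $\Delta\ge0$. In every PNE, every developer has zero cost. If effort is costly, then $\mathbf 0$ is the only possible PNE, and there is no PNE at all when*
$$c\big(e_r^{\rm req}(\Delta)\big)<R_{r-1}-R_r\quad\text{for some } r\in\{2,\dots,n\}.\tag{1}$$

*Proof.* Let $\mathbf e$ be a PNE, let $i$ be a developer with the largest effort, and suppose $c(e_i)>0$. Every less capable developer $j$ scores strictly less than $i$, since
$$v_j(\Delta+e_j)\le v_j(\Delta+e_i)<v_i(\Delta+e_i).\tag{2}$$
A more capable developer ranked below $i$ also scores strictly less, since it would win a tie. So $i$ leads everyone ranked below it by a positive margin. By continuity, $i$ can lower its effort slightly and still lead them all. Its cost falls and its reward does not, a contradiction. Hence $c(e_i)=0$, and all costs are zero because $e_i$ is the largest effort. If effort is costly, this means $\mathbf e=\mathbf 0$.

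Now assume (1). By Definition 4.3 and the continuity of $c$, some $e$ satisfies $v_r(\Delta+e)>v_{r-1}(\Delta)$ and $c(e)<R_{r-1}-R_r$. Deviating from $\mathbf 0$ to $e$ gives developer $r$ utility at least $R_{r-1}-c(e)>R_r$. So $\mathbf 0$ is not a PNE. ∎

In particular, when effort is costly, equilibrium scores are strictly ordered by capability.

The proof uses neither C3 nor the concavity in C2. It also applies unchanged to any continuous, strictly increasing cost with $c(0)=0$, convex or not.

### 4.3 Existence of Equilibrium

For the converse of the nonexistence statement, we must rule out jumps over several ranks. These cost more than adjacent moves, but they can also earn more, a point that the proof of [CZH, Proposition 4.5] does not address. The next lemma lets us pass such a jump to the developer one place higher.

**Lemma 4.5 (Leads persist).** *Let $r\ge2$ and $x,d\ge0$. If $v_r(x+d)\le v_{r-1}(x)$, then $v_r(y+d)\le v_{r-1}(y)$ for all $y\ge x$.*

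*Proof.* Suppose the conclusion fails at $y$. Put $t=v_r(x+d)$ and $s=v_r(y+d)$, so that
$$t\le v_{r-1}(x)\le v_{r-1}(y)<s.$$
Both models can reach both scores, by C1. A nondecreasing concave function that is constant on an interval stays constant afterward. Since $v_r$ rises beyond $t$, it therefore first reaches $t$ at $x+d$. Thus
$$E(t;\theta_r)=x+d,\qquad E(t;\theta_{r-1})\le x,\qquad E(s;\theta_r)\le y+d,\qquad E(s;\theta_{r-1})>y,$$
where the last inequality uses continuity. The gap is at least $d$ at $t$ and less than $d$ at $s>t$. This contradicts C3. ∎

**Proposition 4.6 (Adjacent conditions suffice).** *The profile $\mathbf 0$ is a PNE if and only if*
$$c\big(e_r^{\rm req}(\Delta)\big)\ge R_{r-1}-R_r\quad\text{for all } r\in\{2,\dots,n\}.\tag{3}$$

*Proof.* Necessity is the second paragraph of the proof of Theorem 4.4, which does not need costly effort.

Conversely, assume (3) and suppose some developer can deviate profitably from $\mathbf 0$. Let $r$ be the most capable one. Say it reaches rank $k$ with effort $e$, where $c(e)<R_k-R_r$. Then $k<r$ and
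$$v_r(\Delta+e)>v_k(\Delta)\ge v_{r-1}(\Delta).$$
Hence $d:=e_r^{\rm req}(\Delta)\le e$. By C1 and continuity, $v_r(\Delta+d)=v_{r-1}(\Delta)$. Lemma 4.5 with $x=\Delta$ and $y=\Delta+e-d$ gives
$$v_{r-1}(\Delta+e-d)\ge v_r(\Delta+e)>v_k(\Delta).$$
So developer $r-1$ can obtain rank $k$ or better with effort $e-d$. By superadditivity and (3), this costs
$$c(e-d)\le c(e)-c(d)<R_k-R_{r-1}.$$
Thus $r-1$ also has a profitable deviation, contrary to the choice of $r$. ∎

### 4.4 Free Effort and Random Ties

Assumption 4.1 allows some effort to be free. Let $a=\max\{e:c(e)=0\}$, so that effort is costly exactly when $a=0$. The next statement covers every value of $a$. It and Proposition 4.9 are proved in Appendix A.

**Proposition 4.7 (General costs).** *In every PNE, all efforts are at most $a$. Moreover, the following are equivalent:*

1. *A PNE exists.*
2. *$c\big(a+e_r^{\rm req}(\Delta+a)\big)\ge R_{r-1}-R_r$ for all $r\in\{2,\dots,n\}$.*
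3. *The profile $(a,\dots,a)$ is a PNE.*

So when $a>0$, every game that has a PNE has a nonzero one. The nonexistence criterion (1) can fail too.

**Example 4.8 (Costly effort is needed).** Take $\Theta=[1,2]$, $(\theta_1,\theta_2)=(2,1)$, $(R_1,R_2)=(1,0)$, $\Delta=0$, and
$$v(\theta,x)=1-\frac1{\theta(1+x)},\qquad c(e)=\max\{e-1,0\}.$$
Both assumptions hold. For C3, use $E(s;\theta)=\max\{\frac1{\theta(1-s)}-1,\,0\}$. Here $e_2^{\rm req}(0)=1$ and $c(1)=0$, so (1) holds. Yet $(1,1)$ is a PNE: developer 1 wins at no cost, and developer 2 could overtake only with effort above $3$, at a cost above $2$.

The theorem does survive a change to random tie-breaking.

**Proposition 4.9 (Random ties).** *Theorem 4.4 also holds when ties are broken uniformly at random and developers maximize expected utility.*

## 5 Tune-before-Test Stabilizes the Leaderboard

We now let the designer vary $\Delta$.

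### 5.1 TbT Makes Overtaking Harder

**Lemma 5.1.** *Each $e_r^{\rm req}(\Delta)$ is nondecreasing in $\Delta$.*

*Proof.* By Lemma 4.5, an effort that fails to overtake at level $\Delta$ also fails at every higher level. ∎

### 5.2 How Much TbT Is Needed?

Following CZH, define the threshold $\Delta^\star=\inf\{\Delta\ge0:\text{(3) holds}\}$.

**Corollary 5.2 (Guarantee for TbT).** *The profile $\mathbf 0$, which ranks the models by capability, is a PNE if and only if $\Delta\ge\Delta^\star$. If effort is costly, it is the unique PNE for $\Delta\ge\Delta^\star$, and no PNE exists for $\Delta<\Delta^\star$.*

*Proof.* The set of levels satisfying (3) is closed upward by Lemma 5.1. A level $\Delta$ lies outside this set exactly when some $r$ and $e$ satisfy $v_r(\Delta+e)>v_{r-1}(\Delta)$ and $c(e)<R_{r-1}-R_r$. This is an open condition on $\Delta$. The set is therefore $[\Delta^\star,\infty)$, which is empty if $\Delta^\star=\infty$. Now apply Proposition 4.6 and Theorem 4.4. ∎

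With costly effort, a finite $\Delta^\star$ is thus the designer's optimal choice.

The threshold is finite whenever the limiting scores $\lim_{x\to\infty}v_i(x)$ are distinct, since then every $e_r^{\rm req}(\Delta)$ is infinite for large $\Delta$. Assumptions 4.1 and 4.2 alone do not make it finite. For $v(\theta,x)=1-\exp(-\theta-x)$, we have $e_r^{\rm req}(\Delta)=\theta_{r-1}-\theta_r$ at every level, so a large enough reward gap gives $\Delta^\star=\infty$.

## 6 Conclusion and Limitations

Costly effort cannot persist in a pure equilibrium, because the developer who works hardest always has a margin to spare. Single crossing, diminishing returns and convex costs play no part in this. They serve to decide when zero effort is an equilibrium, and to show that more TbT keeps it one.

The argument relies on continuous effort and noiseless scores, as in the model of CZH, and it says nothing about mixed equilibria. We have not revisited their power-law estimate of $\Delta^\star$ or their experiments.

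## Appendix A: Proofs for Section 4.4

**Proof of Proposition 4.7.** The bound on efforts is the first assertion of Theorem 4.4.

*1 implies 2.* Take a PNE. All efforts are at most $a$, so developer $i$ can outrank every $j>i$ at no cost by playing $a$. Its equilibrium reward is therefore at least $R_i$. The rewards sum to $\sum_iR_i$, so each developer $i$ has utility exactly $R_i$.

Suppose statement 2 fails at $r$. Choose $e$ with $v_r(\Delta+a+e)>v_{r-1}(\Delta+a)$ and $c(a+e)<R_{r-1}-R_r$. With effort $a+e$, developer $r$ outranks every other developer $j\ge r-1$. Its utility then exceeds $R_r$, a contradiction.

*2 implies 3.* The cost $e\mapsto c(a+e)$ satisfies Assumption 4.1. Proposition 4.6, applied to this cost at level $\Delta+a$, shows that no upward deviation from $(a,\dots,a)$ is profitable. A downward deviation saves nothing and cannot improve rank.

*3 implies 1.* This is immediate. ∎

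**Proof of Proposition 4.9.** Let $i$ have the largest effort in a PNE, and suppose $c(e_i)>0$. Let the developers with the same score as $i$, including $i$, occupy ranks $p,\dots,q$.

We claim that $R_p=R_q$. This is clear if $p=q$. Otherwise $i$ is tied with some $j$, who is more capable by (2). Then
$$v_j(\Delta+e_i)>v_i(\Delta+e_i)=v_j(\Delta+e_j),$$
so by C2 every increase of $e_j$ strictly raises the score of $j$. Hence $j$ can secure at least $R_p$ at arbitrarily small extra cost. Its equilibrium expected reward is the average of $R_p,\dots,R_q$, and this must therefore be at least $R_p$. The claim follows.

A small reduction of $e_i$ now leaves $i$ at rank $q$ or better. Its cost falls and its expected reward does not, a contradiction. So all costs are zero. The second paragraph of the proof of Theorem 4.4 does not depend on the tie rule. ∎
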